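# SHARP $L^1$ CONVERGENCE RATES FOR GOOD'S PENALIZED LIKELIHOOD DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We consider density estimation on the line with Good's first roughness penalty. Without the pdf constraint, the $L^1$ error is comparable, for every sample and with universal constants, to the error of a kernel estimator plus a deterministic term. The rate $n^{-2/5}$ is attainable if and only if the density has an integrable square root, a derivative of bounded variation and finite Fisher information, and we then find the almost sure limit of the scaled error. With the pdf constraint the same characterization holds, except for mixtures of nonoverlapping raised cosine densities of equal width. For such a mixture with integrable square root, the best rate is exactly $n^{-3/7}$.

*Key words and phrases.* Density estimation, roughness penalization, Fisher information, $L^1$ error, lower bounds.

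## 1. Introduction

This paper concerns the $L^1$ error of the penalized likelihood density estimator of Good (1971) and Good and Gaskins (1971). For kernel estimators the $L^1$ theory has two sides. Besides upper bounds, there are lower bounds valid for every density [Devroye and Penrod (1984)] and exact asymptotic constants for smooth densities [Devroye and Györfi (1985), Hall and Wand (1988)]. For Good's estimator only upper bounds seem to be available. Our purpose is to supply the other side.

Let $X_1,\dots,X_n$ be iid real random variables with distribution $F_o$ and density $f_o$, and let $F_n$ be their empirical distribution. For $\alpha>0$, Good's estimator solves

$$
\text{minimize}\quad -\int\log f\,dF_n+\alpha^2\|(f^{1/2})'\|_2^2\qquad\text{subject to } f\text{ is a pdf}.\tag{1.1}
$$

De Montricher, Tapia and Thompson (1975) proved existence and uniqueness, and Klonias (1982) obtained almost sure rates. The sharpest $L^1$ result known to us is that of Eggermont and LaRiccia (1999); see their monograph (2001) for the general theory. They drop the pdf constraint and study $f_{nh}=u_{nh}^2$, where $u_{nh}$ solves

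$$
\text{minimize}\quad -2\int\log u\,dF_n+\|u\|_2^2+h^2\|u'\|_2^2\qquad\text{subject to } u\in H^1,\ u\ge0.\tag{1.2}
$$

Here $H^1=\{u\in L^2(\mathbb R):u'\in L^2(\mathbb R)\}$. Their main theorem gives $\|f_{nh}-f_o\|_1=O(n^{-2/5})$ almost surely for $h\asymp n^{-1/5}$, provided $f_o$ has an integrable second derivative, finite Fisher information and a moment of order greater than 1.

We weaken these hypotheses to conditions that are necessary and sufficient, and replace the bound by an exact limit. The results are uniform in the smoothing parameter, so they apply to data-dependent choices. The Fisher information condition, which kernel estimators do not need, cannot be removed: under the other two conditions, the worst-case price of dropping it is a factor $(\log n)^{1/5}$. We also treat the original problem (1.1). It behaves like (1.2) outside one explicit family of densities, where it can converge faster than $n^{-2/5}$.

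Two tools come from Eggermont and LaRiccia (1999): their pointwise comparison with exponential kernel estimators, and their variance inequality, which refines an argument of Klonias (1982) and which we extend to weighted norms. The main new ingredients are a deterministic bound for the mass lost by $f_{nh}$ (Section 4) and an analysis of when renormalization can cancel the bias (Section 8).

We first relate the two problems. Put

$$
\delta_{nh}=1-\int f_{nh},\qquad \varphi_{nh}=f_{nh}/(1-\delta_{nh}).\tag{1.3}
$$

Restricting (1.2) to the sphere $\|u\|_2^2=1-\delta_{nh}$ shows that $\varphi_{nh}$ solves (1.1) with $\alpha^2=h^2(1-\delta_{nh})$. By Section 3, $\delta_{nh}$ is continuous in $h$ and lies in $(0,\frac12]$, so every $\alpha>0$ occurs. Thus the solutions of (1.1) are exactly the $\varphi_{nh}$, $h>0$.

## 2. The main result

Write $w=f_o^{1/2}$. For a signed measure, $\|\cdot\|_1$ denotes total variation. We call $f_o$ *regular* if

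$$
\int w<\infty,\tag{2.1}
$$

$$
\text{the distributional derivative } f_o''\text{ is a finite signed measure},\tag{2.2}
$$

$$
w\in H^1.\tag{2.3}
$$

A moment of order greater than 1 implies (2.1), by Cauchy–Schwarz. For regular $f_o$, the biases of $f_{nh}$ and $\varphi_{nh}$ are described by the measures

$$
\mu=\tfrac12f_o''-(w')^2,\qquad \mu^*=\mu+\|w'\|_2^2\,f_o.\tag{2.4}
$$

Let $N$ be standard normal and $\sigma=2^{-3/4}$. For a finite signed measure $\nu=\nu_a\,dx+\nu_s$, with $\nu_s$ singular, define

$$
\Psi(c,\nu)=c^2\|\nu_s\|_1+\int\mathbb E\bigl|c^2\nu_a(x)+c^{-1/2}\sigma w(x)N\bigr|\,dx,\qquad c>0.\tag{2.5}
$$

**THEOREM 2.6.** *Let $f_o$ be any density. The following statements hold almost surely.*

(a) *If $f_o$ is regular and $h=cn^{-1/5}$, then*

$$
n^{2/5}\|f_{nh}-f_o\|_1\to\Psi(c,\mu),\qquad n^{2/5}\|\varphi_{nh}-f_o\|_1\to\Psi(c,\mu^*),
$$

*uniformly for $c$ in compact subsets of $(0,\infty)$. Moreover,*

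$$
n^{2/5}\inf_{h>0}\|f_{nh}-f_o\|_1\to\min_{c>0}\Psi(c,\mu)\in(0,\infty).
$$

(b) *If $f_o$ is not regular, then $n^{2/5}\inf_{h>0}\|f_{nh}-f_o\|_1\to\infty$.*

Behind this theorem is an inequality that involves no probability. Let

$$
S_h(x)=(2h)^{-1}e^{-|x|/h},\qquad K_h=S_{h/\sqrt2},
$$

so that $\|K_h\|_2^2=\sigma^2/h$. In analogy with Peetre's $K$-functional, put

$$
D_h(f_o)=\inf_{v\in H^1}\bigl\{\|f_o-v^2\|_1+h^2\|v'\|_2^2\bigr\}.\tag{2.7}
$$

**THEOREM 2.8.** *For every density $f_o$, every sample and every $h>0$,*

$$
\tfrac12\max\bigl\{\|K_h*dF_n-f_o\|_1,\ D_h(f_o)\bigr\}\le\|f_{nh}-f_o\|_1\le204\bigl\{\|K_h*dF_n-f_o\|_1+D_h(f_o)\bigr\}.
$$

Since $D_h(f_o)\le h^2\|w'\|_2^2$, the theorem of Eggermont and LaRiccia follows from this and the usual kernel bounds. We can also measure the effect of infinite Fisher information.

**THEOREM 2.9.** *Under* (2.1) *and* (2.2) *alone, for $h\asymp n^{-1/5}(\log n)^{-2/5}$,*

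$$
\|f_{nh}-f_o\|_1=O\bigl(n^{-2/5}(\log n)^{1/5}\bigr)\quad\text{almost surely}.
$$

*For $f_o(x)=(1-|x|)_+$, the error $\inf_{h>0}\|f_{nh}-f_o\|_1$ is almost surely of exactly this order.*

For the constrained estimator, the exceptional densities are

$$
f_o(x)=\sum_j\frac{2p_j}{\ell}\,\sin^2\!\Bigl(\frac{\pi(x-a_j)}{\ell}\Bigr)\,\mathbf 1(a_j<x<a_j+\ell).\tag{2.10}
$$

Here the sum is finite or countable, the intervals are disjoint, $p_j>0$ and $\sum p_j=1$. Such a density is regular if and only if $\sum p_j^{1/2}<\infty$.

**THEOREM 2.11.** *Suppose $f_o$ is not of the form* (2.10). *Almost surely there is a finite, possibly random, $C$ such that for all large $n$ and all $h>0$,*

$$
C^{-1}\|f_{nh}-f_o\|_1\le\|\varphi_{nh}-f_o\|_1\le2\|f_{nh}-f_o\|_1.
$$

*Moreover, $n^{2/5}\inf_{h>0}\|\varphi_{nh}-f_o\|_1$ tends almost surely to $\min_c\Psi(c,\mu^*)\in(0,\infty)$ if $f_o$ is regular, and to $\infty$ otherwise.*

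**THEOREM 2.12.** *If $f_o$ is of the form* (2.10), *then almost surely*

$$
\liminf_{n\to\infty}\ n^{3/7}\inf_{h>0}\|\varphi_{nh}-f_o\|_1>0.
$$

*If also $\sum p_j^{1/2}<\infty$ and $h\asymp n^{-1/7}$, then $\|\varphi_{nh}-f_o\|_1=O(n^{-3/7})$ almost surely.*

A single raised cosine is the classical minimizer of Fisher information on an interval; compare Huber (1974). Theorem 2.12 describes superefficiency at fixed densities, in the sense of Brown, Low and Zhao (1997), and makes no minimax claim.

## 3. The main approach

We work with the weak Euler equation of (1.2). For a probability measure $P$, a *solution for $(P,h)$* is a strictly positive $u\in H^1$ such that

$$
\int(h^2u'\phi'+u\phi)=\int\frac{\phi}{u}\,dP\qquad\text{for all }\phi\in H^1.\tag{3.1}
$$

By truncation and monotone convergence, it suffices to check compactly supported $\phi$. The function $u_{nh}$ is a solution for $(F_n,h)$ [de Montricher, Tapia and Thompson (1975); Eggermont and LaRiccia (1999), Theorem 3.1]. The following properties of a solution are also from these papers:

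$$
|u'|\le u/h,\qquad \delta:=1-\|u\|_2^2=h^2\|u'\|_2^2\in(0,\tfrac12],\tag{3.2}
$$

$$
u^2=K_h*dP-h^2K_h*(u')^2,\qquad u^2\ge\tfrac12S_{h/2}*dP.\tag{3.3}
$$

Indeed, $\phi=S_h(x-\cdot)$ gives $u=S_h*(dP/u)$, whence $|u'|\le u/h$. The rest follows by taking $\phi=u\psi$, with $\psi$ equal to $1$, $K_h(x-\cdot)$ and $S_{h/2}(x-\cdot)$ in turn.

**LEMMA 3.4.** *There is exactly one solution for each $(P,h)$. If $P_k\to P$ weakly and $h_k\to h>0$, a subsequence of the corresponding solutions converges locally uniformly to it. If $u,v$ are the solutions for $(P,h)$ and $(P,b)$, then $\|u-v\|_2\le|b/h-h/b|$.*

PROOF. Subtract the equations for $u$ and $v$, and test with $e=u-v$. This gives

$$
\|e\|_2^2+h^2\|e'\|_2^2\le|b^2-h^2|\,\|v'\|_2\|e'\|_2.
$$

Since $\|v'\|_2\le1/b$, the last assertion and uniqueness follow.

Solutions for $(P_k,h_k)$ are bounded in $H^1$ by (3.2), and locally bounded away from zero by (3.3). A subsequence converges weakly in $H^1$ and locally uniformly, and (3.1) passes to the limit for compactly supported $\phi$. Taking empirical measures for the $P_k$ proves existence. □

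Let $u_h$ be the solution for $(F_o,h)$, and put $f_h=u_h^2$ and $\delta_h=1-\int f_h$. By (3.3), the estimator differs from a kernel estimator by a term quadratic in $u_{nh}'$. We control this derivative in two steps.

**THEOREM 3.5** (The bias). *For every $f_o$, we have $\|f_h-f_o\|_1\to0$ and $\delta_h\to0$ as $h\to0$. If $w\in H^1$, then $u_h\to w$ in $H^1$.*

The lower bounds must hold without tail conditions, so the second step has to be localized. A *weight* is a Lipschitz function $\omega$ with $0<\omega\le1$ and $|\omega'|\le\omega$. We write $\|\phi\|_\omega=\int\omega|\phi|$. Since $\omega(x+s)\le e^{|s|}\omega(x)$,

$$
K_h*\omega\le4\omega,\qquad K_h*(1/\omega)\le4/\omega\qquad(h\le1).\tag{3.6}
$$

Let $T(x)=(2/h)e^{-2x/h}\mathbf 1(x>0)$, and set, with $0/0=0$,

$$
\hat p=T*dF_n,\qquad p=T*f_o,\qquad \chi_\omega=\int\omega\,\frac{(\hat p-p)^2}{\hat p+p}.
$$

**THEOREM 3.7** (The variance). *For every weight $\omega$ and $h\le1$, the difference $e=u_{nh}-u_h$ satisfies*

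$$
\int\omega\,\{e^2+h^2(e')^2\}\le160\,\chi_\omega.
$$

For $\omega=1$ this is, up to the constant, Theorem 3.6 of Eggermont and LaRiccia (1999).

## 4. Two-sided comparison with a kernel estimator

We prove Theorem 2.8 with an arbitrary probability measure $P$ in place of $F_n$. Let $u$ be the solution, and put

$$
g=u^2,\qquad G=K_h*dP,\qquad W=G-g=h^2K_h*(u')^2,\qquad \rho=hu'/u.
$$

Then $|\rho|\le1$ and $\int W=\int g\rho^2=\delta$.

Since $g\le G$ and $G$ is a pdf,

$$
\|G-f_o\|_1=2\int(f_o-G)_+\le2\|g-f_o\|_1.
$$

Also $\delta=\int(f_o-g)\le\|g-f_o\|_1$, so $v=u$ in (2.7) gives $D_h(f_o)\le2\|g-f_o\|_1$. This proves the lower bound.

For the upper bound we must estimate $\delta$. The idea is to move each point a short distance downhill along $u$. We show that this lowers the integral of $G$ by a fixed fraction of $\delta$, while it has little effect on a smooth function.

By (3.1), $h^2u''\le u$ as measures, so $h\rho'\le1$. We take the right-continuous version of $\rho$, for which $\rho(x)-x/h$ is nonincreasing. Define

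$$
y_s(x)=x-sh\rho(x),\qquad 0\le s\le\tfrac1{10}.
$$

Then $y_s(x_2)-y_s(x_1)\ge\frac9{10}(x_2-x_1)$ for $x_1<x_2$. The inverse of $y_s$ is thus Lipschitz on the range of $y_s$, and

$$
\int\phi(y_s(x))\,dx\le\tfrac{10}9\int\phi\qquad\text{for Borel }\phi\ge0.\tag{4.1}
$$

Write $y=y_{1/10}$ and $\Delta\phi=\int\{\phi(x)-\phi(y(x))\}\,dx$. The functional $\Delta$ is linear, and $|\Delta\phi|\le\frac{19}9\|\phi\|_1$ by (4.1).

Since $(\log u)''\le h^{-2}$,

$$
\log g(y)\le\log g(x)+2\rho(x)\frac{y-x}h+\frac{(y-x)^2}{h^2}=\log g(x)-0.19\,\rho(x)^2.
$$

Concavity gives $1-e^{-0.19\rho^2}\ge(1-e^{-0.19})\rho^2\ge0.173\rho^2$. Hence

$$
\Delta g\ge0.173\,\delta.\tag{4.2}
$$

Because $W$ is the convolution of $K_h$ with a nonnegative function, $W(y)\le e^{\sqrt2/10}W(x)\le1.152\,W(x)$. Thus $\Delta W\ge-0.152\,\delta$, and

$$
\Delta G\ge0.021\,\delta.\tag{4.3}
$$

On the other hand, for $v\in H^1$,

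$$
v(x)^2-v(y)^2\le2v(x)\{v(x)-v(y)\}\le2h|v(x)\rho(x)|\int_0^{1/10}|v'(y_s(x))|\,ds.
$$

By Cauchy–Schwarz and (4.1),

$$
\Delta(v^2)\le0.211\,h\,\|v\rho\|_2\|v'\|_2.\tag{4.4}
$$

Put $\eta=\|G-v^2\|_1$. Then $\|v\rho\|_2^2\le\eta+\int g\rho^2+\int W=\eta+2\delta$. From (4.3) and (4.4),

$$
\begin{aligned}
0.021\,\delta&\le\tfrac{19}9\eta+0.211(\eta+2\delta)^{1/2}h\|v'\|_2\\
&\le\tfrac{19}9\eta+0.005(\eta+2\delta)+2.23\,h^2\|v'\|_2^2.
\end{aligned}
$$

Therefore $\delta\le203(\eta+h^2\|v'\|_2^2)$. Use $\eta\le\|G-f_o\|_1+\|f_o-v^2\|_1$ and take the infimum over $v$. As $\|g-f_o\|_1\le\|G-f_o\|_1+\delta$, the theorem follows. □

We record two properties of $D_h$. Since $H^1$ is dense in $L^2$, we have $D_h(f_o)\to0$ as $h\to0$. Also,

$$
D_h(f_o)=O(h^2)\ \text{ along some sequence }h\to0\quad\Longrightarrow\quad w\in H^1.\tag{4.5}
$$

Indeed, $\|w-|v|\|_2^2\le\|f_o-v^2\|_1$, so the absolute values of near minimizers in (2.7) converge to $w$ in $L^2$ and stay bounded in $H^1$.

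## 5. Proofs of the bias and variance theorems

PROOF OF THEOREM 3.5. The first assertion follows from Section 4 with $P=F_o$. If $w\in H^1$, test (3.1) with $u_h-w$ to get

$$
h^2\int u_h'(u_h'-w')+\|u_h-w\|_2^2=-\int(u_h-w)^2\frac w{u_h}\le0.
$$

Hence $\|u_h'\|_2\le\|w'\|_2$ and $\|u_h-w\|_2\le h\|w'\|_2$. So $u_h'\to w'$ weakly in $L^2$, and the norm inequality makes the convergence strong. □

PROOF OF THEOREM 3.7. We insert the weight into the argument of Eggermont and LaRiccia (1999), Section 6. Let $\mathcal E^2$ be the integral to be bounded, $m=\max(u_{nh},u_h)$ and $\vartheta=e/m$. For either sign of $e$ we have $e/u_{nh}\le\vartheta\le e/u_h$. Subtract the two Euler equations, tested with $\omega e$. Since $h^2|\int\omega'ee'|\le\frac12\mathcal E^2$, we obtain

$$
\tfrac12\mathcal E^2\le\int\psi\,(dF_n-dF_o),\qquad\psi=\omega\vartheta.
$$

By (3.2), $|m'|\le m/h$ and $|\vartheta'|\le(|e'|+|e|/h)/m$. In particular, $\psi$ is bounded and Lipschitz. Integration by parts gives

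$$
\int\psi\,(dF_n-dF_o)=\int(\psi-\tfrac h2\psi')(\hat p-p)\le\int\omega\,(2|e|+h|e'|)\frac{|\hat p-p|}m.
$$

Since $T\le2S_{h/2}$, (3.3) yields $\hat p+p\le8m^2$. By Cauchy–Schwarz the last integral is at most $\mathcal E(40\chi_\omega)^{1/2}$. □

## 6. Almost sure bounds, uniformly in the smoothing parameter

From now on,

$$
Y=K_h*(dF_n-dF_o),\qquad\tau=(nh)^{-1},\qquad\lambda_n=n^{-1/2}\log n.
$$

Expectations are always computed with $h$ and any other parameters held fixed. Constants may depend on $f_o$ and on the weight.

**LEMMA 6.1.** *Fix a weight $\omega$ and a finite signed measure $\nu$. Almost surely, the following hold for all large $n$ and all $h\in[n^{-2},n]$.*

(a) *$\bigl|\|Y+b\|_\omega-\mathbb E\|Y+b\|_\omega\bigr|\le\lambda_n$ whenever $b$ is $0$, $K_h*f_o-f_o$, $h^2K_h*\nu$, or $f_h-tf_o$ with $\frac12\le t\le1$.*

(b) *$|\chi_\omega-\mathbb E\chi_\omega|\le\lambda_n$.*

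(c) *If $\omega$ is integrable, then $\chi_\omega\le C(\tau+\lambda_n^2)$.*

PROOF. The function $(a-b)^2/(a+b)$ is 3-Lipschitz in each nonnegative argument. As elements of $L^1$, the kernels $K_h,T$ and, by Lemma 3.4, the function $f_h$ are Lipschitz in $\log h$. So, up to errors $O(1/n)$, it suffices to consider grids of mesh $n^{-3}$ in $\log h$ and $t$.

Changing one observation changes the variables in (a) and (b) by at most $d=6/n$. By the inequality of McDiarmid (1989), a deviation from the mean larger than $s$ has probability at most $2\exp\{-2s^2/(nd^2)\}$. Take $s=\lambda_n/2$, sum over the grid and apply Borel–Cantelli.

For (c), considering $p\ge\tau$ and $p<\tau$ separately gives

$$
\chi_\omega\le2Z^2+\tau\int\omega,\qquad Z^2=\int\omega\,\frac{(\hat p-p)^2}{p+\tau}.
$$

Since $\operatorname{Var}\hat p\le2\tau p$, we have $\mathbb EZ^2\le2\tau\int\omega$. Moreover, $Z=\sup_\psi\sum_i\{\phi_\psi(X_i)-\mathbb E\phi_\psi(X_i)\}$, where $\psi$ runs through a countable dense subset of the unit ball of $L^2(\omega\,dx)$ and

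$$
\phi_\psi(y)=\frac1n\int\frac{\omega(x)\psi(x)}{(p(x)+\tau)^{1/2}}\,T(x-y)\,dx.
$$

Cauchy–Schwarz and $\|T\|_2^2=1/h$ give $|\phi_\psi|\le n^{-1/2}$. Jensen's inequality gives $\mathbb E\phi_\psi(X_1)^2\le n^{-2}$.

We use Talagrand's inequality in the form of Bousquet (2002). For such a supremum, with centered summands bounded by $B$ and of variance at most $V$,

$$
\mathbb P\bigl(Z>\mathbb EZ+\{2s(nV+2B\,\mathbb EZ)\}^{1/2}+Bs/3\bigr)\le e^{-s}.
$$

With $B=2n^{-1/2}$, $V=n^{-2}$ and $s=5\log n$, the threshold is at most $C(\tau^{1/2}+\lambda_n)$. There are $O(n^3\log n)$ grid values of $h$, so Borel–Cantelli applies again. □

We now fix a sample sequence for which $F_n\to F_o$ weakly and Lemma 6.1 holds for the finitely many $\omega$ and $\nu$ used below. A *sequence* will mean a sequence of pairs $(n,h)$ with $n$ strictly increasing. It may depend on the sample.

**LEMMA 6.2.** *If $\|K_h*dF_n-f_o\|_1\to0$ along a sequence, then $h\to0$, $nh\to\infty$, and eventually*

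$$
\max\bigl\{\|K_h*f_o-f_o\|_1,\ \tfrac12\mathbb E\|Y\|_1\bigr\}\le\|K_h*dF_n-f_o\|_1+\lambda_n.
$$

PROOF. If $h<n^{-2}$, the kernel estimator puts mass at least $\frac12$ on a set of measure at most $2/n$. If $h>n$, it is bounded by $1/n$. Hence $h\in[n^{-2},n]$ eventually, and Lemma 6.1(a) shows that the expected error tends to zero.

Devroye (1983) proved that, for a pdf kernel and nonrandom bandwidths, the $L^1$ error tends to zero in probability if and only if $h\to0$ and $nh\to\infty$. Apply this to our numerical sequence of bandwidths, completed by $n^{-1/5}$ at the missing indices. The inequality follows from Lemma 6.1(a) and

$$
\mathbb E|Y(x)+b|\ge\max\{|b|,\ \tfrac12\mathbb E|Y(x)|\},\qquad b\in\mathbb R,\tag{6.3}
$$

which holds because $\mathbb EY(x)=0$. □

Suppose $h\to0$ and $nh\to\infty$. At each Lebesgue point $x$ of $f_o$, the variance of $\tau^{-1/2}Y(x)$ tends to $\sigma^2f_o(x)$, and its summands are bounded by $\tau^{1/2}$. By Lindeberg's theorem,

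$$
\tau^{-1/2}Y(x)\to\sigma w(x)N\quad\text{in distribution, with bounded second moments.}\tag{6.4}
$$

Fatou's lemma then gives, for every weight,

$$
\liminf\ \tau^{-1/2}\,\mathbb E\|Y\|_\omega\ge\sigma(2/\pi)^{1/2}\int\omega w>0.\tag{6.5}
$$

For upper bounds, put $M=\min\{K_h*f_o,\ (\tau K_h*f_o)^{1/2}\}$. First and second moments, together with $T\le2\sqrt2K_h$, give

$$
\mathbb E|Y|\le2M,\qquad\mathbb E\,\frac{(\hat p-p)^2}{\hat p+p}\le\min(6M,\ 2\tau).\tag{6.6}
$$

We also have the Green's function identity

$$
K_h*f_o-f_o=\tfrac12h^2(K_h*f_o)''.\tag{6.7}
$$

Under (2.2), $f_o$ and $f_o'$ are bounded and vanish at infinity. Considering $K_h*f_o\le2f_o$ and $K_h*f_o>2f_o$ separately, we then get from (6.7)

$$
M\le(2\tau)^{1/2}w+h^2K_h*|f_o''|,\qquad\text{and also}\qquad M\le(\tau\|f_o\|_\infty)^{1/2}.\tag{6.8}
$$

## 7. Assembling the pieces: proof of the main theorem

PROOF OF THEOREM 2.6. *The limits.* Let $f_o$ be regular, and take a sequence with $c_n=n^{1/5}h\to c\in(0,\infty)$. By (6.8), the functions $n^{2/5}M$ are uniformly bounded, and their integrals over $\{|x|>A\}$ are uniformly small for large $A$. Thus Vitali's convergence theorem applies to functions dominated by a multiple of $n^{2/5}M$.

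Since $n^{2/5}\tau\to0$, (6.6) gives $\mathbb E\chi_1=o(h^2)$. By Lemma 6.1(b), $\chi_1=o(h^2)$. Theorems 3.5 and 3.7 now show that $\|u_{nh}'-w'\|_2\to0$. From (3.2), (3.3) and (6.7) we obtain $\delta_{nh}=h^2\|w'\|_2^2+o(h^2)$ and, with remainders measured in $L^1$,

$$
\begin{aligned}
f_{nh}-f_o&=Y+h^2K_h*\mu+o(h^2),\\
(1-\delta_{nh})(\varphi_{nh}-f_o)&=Y+h^2K_h*\mu^*+o(h^2).
\end{aligned}\tag{7.1}
$$

By Lemma 6.1(a), it remains to show for a finite signed measure $\nu$ that

$$
n^{2/5}\,\mathbb E\|Y+h^2K_h*\nu\|_1\to\Psi(c,\nu).\tag{7.2}
$$

Since $K_h*\nu_a\to\nu_a$ in $L^1$, we may replace $c_n^2K_h*\nu_a$ by $c^2\nu_a$. The functions $s_n=c_n^2K_h*\nu_s$ tend to zero almost everywhere. Their $L^1$ norms tend to $c^2\|\nu_s\|_1$, by Young's inequality and weak lower semicontinuity. As in the lemma of Brezis and Lieb (1983), consider

$$
\mathbb E\bigl|n^{2/5}Y+c^2\nu_a+s_n\bigr|-|s_n|.
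$$

Its absolute value is at most $2n^{2/5}M+c^2|\nu_a|$. By (6.4) it converges almost everywhere to the integrand in (2.5). Vitali's theorem proves (7.2). The sequence was arbitrary and $\Psi$ is continuous in $c$, so the convergence in part (a) is locally uniform.

*Necessity.* We claim that, for every $f_o$ and every sequence,

$$
\|f_{nh}-f_o\|_1=O(n^{-2/5})\quad\Longrightarrow\quad h\asymp n^{-1/5}\text{ and }f_o\text{ is regular}.\tag{7.3}
$$

By Theorem 2.8 and Lemma 6.2, the hypothesis implies $h\to0$, $nh\to\infty$ and

$$
\mathbb E\|Y\|_1+\|K_h*f_o-f_o\|_1+D_h(f_o)=O(n^{-2/5}).\tag{7.4}
$$

The first term and (6.5) give $n^{-1/5}=O(h)$. Next, $(K_h*f_o)''\to f_o''\ne0$ as distributions, so $\liminf\|(K_h*f_o)''\|_1>0$. The second term and (6.7) therefore give $h=O(n^{-1/5})$.

Now that $h\asymp n^{-1/5}$, each term of (7.4) yields one condition. The first gives (2.1), by (6.5). The second shows that $(K_h*f_o)''$ is bounded in $L^1$, which gives (2.2). The third gives (2.3), by (4.5). This proves (7.3), and with it part (b).

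*The infimum.* Let $f_o$ be regular. By Jensen's inequality and the symmetry of $N$,

$$
\Psi(c,\nu)\ge\max\Bigl\{c^2\|\nu\|_1,\ c^{-1/2}\sigma(2/\pi)^{1/2}\int w\Bigr\}.
$$

So $\Psi(\cdot,\nu)$ attains a positive minimum when $\nu\neq0$. This applies to $\mu$, since $\mu(\mathbb R)=-\|w'\|_2^2<0$. The minimizing $c$ bounds the upper limit of $n^{2/5}\inf_h\|f_{nh}-f_o\|_1$. By (7.3), bandwidths that attain the infimum to within $1/n$ keep $n^{1/5}h$ in a compact subset of $(0,\infty)$. Locally uniform convergence then gives the matching lower limit. □

PROOF OF THEOREM 2.9. Take $v=(f_o+h^4)^{1/2}-h^2$ in (2.7). Then $0\le f_o-v^2=2h^2v\le2h^2w$, and integration by parts gives

$$
4\|v'\|_2^2=\int\frac{(f_o')^2}{f_o+h^4}=-\int\log(1+h^{-4}f_o)\,df_o'\le\|f_o''\|_1\log(1+h^{-4}\|f_o\|_\infty).
$$

Hence $D_h(f_o)=O(h^2\log(1/h))$. By Lemma 6.1(a) and (6.6)–(6.8), the kernel error is $O(h^2+\tau^{1/2}+\lambda_n)$. Theorem 2.8 gives the upper bound.

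For any $v\in H^1$ we have $\|w(\cdot+h)-w\|_2\le2\|w-|v|\|_2+h\|v'\|_2$. Thus, for the triangular density and $h\le\frac12$,

$$
5D_h(f_o)\ge\|w(\cdot+h)-w\|_2^2\ge\int_0^{1/2}(\sqrt{s+h}-\sqrt s)^2\,ds\ge\frac{h^2}4\log\frac1{2h}.
$$

Along any sequence on which the error tends to zero, Theorem 2.8, Lemma 6.2 and (6.5) therefore give

$$
\tau^{1/2}+h^2\log(1/h)\le C(\|f_{nh}-f_o\|_1+\lambda_n).
$$

The left side is at least a constant times $n^{-2/5}(\log n)^{1/5}$: use its first term if $h\le n^{-1/5}(\log n)^{-2/5}$, and its second term otherwise. □

## 8. The pdf constraint

In this section write

$$
\varepsilon=\|\varphi_{nh}-f_o\|_1,\qquad\delta=\delta_{nh},\qquad t=1-\delta,\qquad\omega(x)=e^{-|x|}.
$$

Since $\|\varphi_{nh}-f_{nh}\|_1=\delta\le\|f_{nh}-f_o\|_1$, we have

$$
\varepsilon\le2\|f_{nh}-f_o\|_1,\qquad\|f_{nh}-f_o\|_1\le\varepsilon+\delta.\tag{8.1}
$$

The question is whether $\varepsilon$ can be much smaller than $\delta$. We first show that renormalization cannot remove the random part of the error.

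**LEMMA 8.2.** *For every $f_o$, along any sequence with $\varepsilon\to0$, we have $h\to0$ and*

$$
\tau^{1/2}+\|f_h-tf_o\|_\omega\le C\varepsilon+o(h^3).
$$

PROOF. Since $\varphi_{nh}\le2K_h*dF_n\le\sqrt2/h$, the bandwidths are bounded. Suppose $h\to h_0>0$ and $t\to t_0$ on a subsequence. By Lemma 3.4, the solution $u$ for $(F_o,h_0)$ satisfies $u^2=t_0f_o$. Then $h_0^2u''=(1-1/t_0)u\le0$. A positive concave function on $\mathbb R$ is constant, contrary to $u\in L^2$. Hence $h\to0$.

Fix $v\in H^1$. Combining (4.2) with (4.4), the latter applied to $t^{1/2}v$, gives

$$
0.173\,\delta\le\tfrac{19}9\|\varphi_{nh}-v^2\|_1+0.211\,h\|v\|_2\|v'\|_2.
$$

As $v^2$ may be arbitrarily close to $f_o$, we get $\delta\to0$. Then $\|K_h*dF_n-f_o\|_1\le\varepsilon+2\delta\to0$, and $nh\to\infty$ by Lemma 6.2.

By (3.3),

$$
t(\varphi_{nh}-f_o)=Y+(f_h-tf_o)-R,\qquad R=h^2K_h*\{(u_{nh}')^2-(u_h')^2\}.\tag{8.3}
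$$

Note that $\lambda_n=o(\tau^{1/2}+h^3)$, because $\max(\tau^{1/2},h^3)\ge n^{-3/7}$. By (3.6), Theorems 3.5 and 3.7, and Lemma 6.1(c),

$$
\|R\|_\omega\le C\{\chi_\omega+(\delta_h\chi_\omega)^{1/2}\}=o(\tau^{1/2}+h^3).
$$

By Lemma 6.1(a), (6.3) and (6.5), eventually

$$
\|Y+f_h-tf_o\|_\omega\ge C^{-1}\tau^{1/2}-\lambda_n.
$$

Thus (8.3) gives $\tau^{1/2}\le C\varepsilon+o(h^3)$. Finally, $\|Y\|_\omega\le C\tau^{1/2}+\lambda_n$ by Lemma 6.1(a), (6.6) and Cauchy–Schwarz. A second use of (8.3) bounds $\|f_h-tf_o\|_\omega$. □

**LEMMA 8.4.** *If $w\in H^1$ and $\frac12f_o''-(w')^2+\Lambda f_o=0$ as distributions, for some $\Lambda\ge0$, then $f_o$ is of the form* (2.10).

PROOF. On each component of the open set $\{w>0\}$ the equation says $w''=-\Lambda w$. Also, $w$ tends to zero at both ends of the component, finite or not. This is impossible if $\Lambda=0$. If $\Lambda>0$, each component has length $\pi/\sqrt\Lambda$ and carries one arch of a sine. □

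PROOF OF THEOREM 2.11. By (8.1), for the first assertion it suffices to exclude a sequence with $\varepsilon=o(\delta)$. Along such a sequence $\varepsilon\to0$, so Lemma 8.2 gives $h\to0$ and

$$
\|f_h-f_o+\delta f_o\|_\omega=o(\delta+h^2).\tag{8.5}
$$

The Euler equation for $u_h$ shows that $u_h''$ is locally integrable and that

$$
h^{-2}(f_h-f_o)=u_hu_h''=\tfrac12f_h''-(u_h')^2.\tag{8.6}
$$

Passing to a subsequence, assume $\delta/h^2\to\Lambda\in[0,\infty]$.

*Case 1: $\Lambda<\infty$.* By (8.1), $\|f_{nh}-f_o\|_1=O(h^2)$. Theorem 2.8 and (4.5) give $w\in H^1$. By Theorem 3.5, the right side of (8.6) tends to $\frac12f_o''-(w')^2$ as a distribution. By (8.5), the left side tends to $-\Lambda f_o$. Lemma 8.4 contradicts the hypothesis on $f_o$.

*Case 2: $\Lambda=\infty$.* Put $\kappa=h/\sqrt\delta\to0$, and abbreviate $u=u_h$, $g=f_h$. By (8.5), (8.6) and Theorem 3.5,

$$
r:=\kappa^2uu''+g=\delta^{-1}(g-f_o+\delta f_o)+(g-f_o)\to0\quad\text{in }L^1_{\rm loc}.
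$$

Thus $u$ nearly solves the equation of a rapid oscillation. We show that this is incompatible with $g\to f_o$ in $L^1$.

Testing the identity $\frac12\kappa^2g''=\kappa^2(u')^2+r-g$ with smooth nonnegative cutoffs shows that $\kappa^2(u')^2$ is bounded in $L^1_{\rm loc}$. Hence so is $\kappa^2g''$. For fixed $A,s>0$ and $s\kappa\le1$, Taylor's formula gives

$$
\kappa\int_{-A}^A|g'|\le s^{-1}\|g(\cdot+s\kappa)-g\|_1+s\kappa^2\int_{-A}^{A+1}|g''|.
$$

The first term on the right tends to zero, because $g\to f_o$ in $L^1$. As $s$ is arbitrary, $\kappa g'\to0$ in $L^1_{\rm loc}$.

Now make the Riccati substitution $z=\kappa u'/u$. Then $\kappa g'=2zg$ and $\kappa z'=r/g-1-z^2$, so

$$
\kappa\Bigl(\frac{gz}{1+z^2}\Bigr)'=-g+\frac{4gz^2}{1+z^2}+r\,\frac{1-z^2}{(1+z^2)^2}.
$$

The left side tends to zero as a distribution, since the function in parentheses is bounded in absolute value by $g$. The last two terms on the right are bounded in absolute value by $\kappa|g'|$ and $|r|$. So the right side tends to $-f_o$ in $L^1_{\rm loc}$, a contradiction. This proves the first assertion.

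Consequently, (7.3) holds with $\varphi_{nh}$ in place of $f_{nh}$, which settles the nonregular case. For regular $f_o$, Lemma 8.4 shows that $\mu^*\ne0$, and the last step in the proof of Theorem 2.6 applies unchanged. □

## 9. Raised cosine densities

PROOF OF THEOREM 2.12. *The lower bound.* Let $a=a_1$. For small $h$ we have $f_o\ge C^{-1}h^2$ on $[a+h,a+2h]$. By (3.3), it follows that $f_h\ge C^{-1}h^2$ on $[a,a+h]$, with a different $C$. On the other hand, $f_o\le C\eta^2h^2$ on $[a,a+\eta h]$. Fixing $\eta$ small, we find for $\omega(x)=e^{-|x|}$ and all $t\le1$ that

$$
\|f_h-tf_o\|_\omega\ge C^{-1}h^3.
$$

Along any sequence with $\varepsilon\to0$, Lemma 8.2 now gives $n^{-3/7}\le\tau^{1/2}+h^3\le C\varepsilon$ eventually. So there is no sequence with $\varepsilon=o(n^{-3/7})$.

*The bias.* Assume $\sum p_j^{1/2}<\infty$. Put $\Lambda=\pi^2/\ell^2=\|w'\|_2^2$, $\theta=(1+\Lambda h^2)^{-1}$ and $v=\theta^{1/2}w$. Then $v''=-\Lambda v+\gamma$. Here $\gamma$ is a positive measure, to which each end of the $j$th interval contributes a point mass of size at most $Cp_j^{1/2}$. Thus

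$$
-h^2v''+v=v/\theta-h^2\gamma.
$$

Test this equation and the equation for $u_h$ with $\phi=(v-u_h)_+$, which vanishes on the support of $\gamma$. Subtraction gives

$$
h^2\|\phi'\|_2^2+\|\phi\|_2^2=\theta^{-1}\int\phi\,v\,(1-v/u_h)\le0.
$$

Hence $u_h\ge v$. Both $\|v\|_2^2+h^2\|v'\|_2^2$ and $\|u_h\|_2^2+h^2\|u_h'\|_2^2$ equal 1, so

$$
\|f_h-\theta f_o\|_1=h^2(\|v'\|_2^2-\|u_h'\|_2^2)\le-2h^2\int v'(u_h-v)'\le2h^2\int u_h\,d\gamma.
$$

By (3.3) and Cauchy–Schwarz, $\int u_h\,d\gamma\le C\{\sum_bK_h*f_o(b)\}^{1/2}$, where $b$ runs through the endpoints.

Let $y$ lie in the $j$th interval, at distance $d$ from its boundary. Then $f_o(y)\le Cp_jd^2$. The left endpoints are $\ell$-separated, as are the right ones, so $\sum_bK_h(y-b)\le Ch^{-1}e^{-\sqrt2d/h}$ for $h\le\ell$. Integrating over $y$ gives $\sum_bK_h*f_o(b)\le Ch^2$. Therefore

$$
\|f_h-\theta f_o\|_1\le Ch^3.\tag{9.1}
$$

*The variance.* We now use the weight

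$$
\omega(x)=\sum_jp_j^{1/2}e^{-|x-a_j|}\Big/\sum_jp_j^{1/2}.
$$

Both $\int\omega$ and $\int f_o/\omega$ are finite. By (3.3), (3.6) and the strong law of large numbers, almost surely

$$
\int(f_{nh}+f_h)/\omega\le4\int\omega^{-1}(dF_n+dF_o)=O(1).
$$

Cauchy–Schwarz, Theorem 3.7 and Lemma 6.1(c) give

$$
\|f_{nh}-f_h\|_1=O(\chi_\omega^{1/2})=O(\tau^{1/2}+\lambda_n).\tag{9.2}
$$

Finally, $\|\varphi_{nh}-f_{nh}/\theta\|_1=|1-\int f_{nh}/\theta|\le\|f_o-f_{nh}/\theta\|_1$. By (9.1) and (9.2),

$$
\|\varphi_{nh}-f_o\|_1\le2\|f_{nh}/\theta-f_o\|_1=O(h^3+\tau^{1/2}+\lambda_n).
$$

For $h\asymp n^{-1/7}$ this is $O(n^{-3/7})$. □

## 10. Some examples

None of the three regularity conditions is redundant. The Cauchy density violates only (2.1), the density proportional to $\exp(-|x|^{3/4})$ only (2.2), and the triangular density only (2.3). For these densities no choice of the smoothing parameter gives the rate $n^{-2/5}$, in either (1.1) or (1.2).

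The regular class is strictly larger than the class of Eggermont and LaRiccia (1999). It contains the Laplace density, whose second derivative has an atom. It also contains $\sum_{j\ge1}2^{-j}\psi(x-2^{2^j})^2$, for smooth $\psi\ge0$ supported in $[0,1]$ with $\|\psi\|_2=1$. This density has no moment of positive order.

Finally, let $f_o$ be standard normal. Then (2.4) gives $\mu^*=\frac14f_o''$. For a bounded, symmetric, compactly supported pdf kernel $A$ with variance $k_2$, the optimal asymptotic mean $L^1$ error is

$$
n^{-2/5}\min_{c>0}\int\mathbb E\bigl|\tfrac12c^2k_2f_o''+c^{-1/2}\|A\|_2\,wN\bigr|
$$

[Hall and Wand (1988)]. By rescaling $c$, this is proportional to $(k_2\|A\|_2^4)^{1/5}$. The smallest value of $k_2\|A\|_2^4$ is $9/125$, attained by the Epanechnikov kernel. The limit in Theorem 2.11 has the same form, with $k_2=\frac12$ and $\|A\|_2^4=\frac18$.

At a normal density, the best asymptotic error of Good's estimator (1.1) is therefore $(125/144)^{1/5}\approx0.972$ times that of the Epanechnikov estimator, and so it is smaller than that of every such kernel estimator. This ordering agrees with the simulations of Eggermont and LaRiccia (1999), whose Table 1 reports mean errors $0.121$ and $0.129$ at $n=100$.
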